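\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lu}{L_{\rm u}}
\newcommand{\Lc}{L_{\rm c}}

\begin{document}
\title{Heterogeneous Coded Distributed Computing at the Hypercuboid Load with Fewer Files: A Sparse Design and Converse Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypercuboid design of Woolsey, Chen and Ji performs Coded Distributed Computing (CDC) on $K$ heterogeneous nodes arranged in $r$ node sets of sizes $m_1\le\dots\le m_r$. It divides the uncoded communication load by $r-1$ and uses $X=m_1\cdots m_r$ input files. We ask how many files this load requires when the storage fractions and the function assignment are kept. If two node sets have the same size and $m_1\ge 2r$, we attain exactly the same load with fewer than $(2r-1)X/m_1$ files. For fixed $r$ and node sets of comparable size, this replaces $\Theta(K^r)$ files by $O(K^{r-1})$. We then prove two lower bounds that hold for every shuffle, linear or not. If $r\ge200$ and each node set maps every file exactly once, as in both designs, then more than $X/(250m_1)$ files are necessary. If the file mapping is subject only to the storage fractions, then at least $X^{c/P}$ files are necessary for every $r\ge2$, where $P$ is the number of distinct set sizes and $c>0$ is a small absolute constant.
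\end{abstract}

\begin{IEEEkeywords}
Coded Distributed Computing, Heterogeneous networks, Number of files, Converse bound, Submodularity
\end{IEEEkeywords}

\section{Introduction}

A MapReduce job can spend much of its time moving intermediate values (IVs) between computing nodes. Coded Distributed Computing (CDC), due to Li {\em et al.} \cite{LMYA}, reduces this traffic by mapping every input file at $r$ of the $K$ nodes, so that one coded transmission serves $r$ receivers. That scheme treats all nodes alike and needs the data to be cut into $\binom Kr$ files. Experiments show that such a fine splitting can slow a job down \cite{KR}.

In \cite{WCJ}, Woolsey {\em et al.} addressed both issues with the {\em hypercuboid} design. The nodes form $r$ sets of sizes $m_1\le\dots\le m_r$, and a node in a smaller set stores more files and reduces more functions. Their main theorem \cite[Theorem 3]{WCJ} gives the communication load $\Lc=\Lu/(r-1)$, where $\Lu$ is the uncoded load, with $X=m_1\cdots m_r$ files. Their converse \cite[Theorem 5]{WCJ} shows that $\Lc$ is within a factor $2r/(r-1)$ of the optimum for that particular file mapping. For sets of one common size, Konstantinidis and Ramamoorthy \cite{KR} reach the same load with $X/m_1$ files by using a parity-check code. Section V of \cite{WCJ} leaves open whether this saving is possible in heterogeneous networks, and proposes $X$ as a benchmark. The conclusion of \cite{WCJ} also asks for converses that do not fix the file and function assignments.

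Heterogeneous CDC has been studied from several other angles. In \cite{KWA}, Kiamari {\em et al.} found the optimal load for three nodes. In \cite{XT}, Xu and Tao designed file and function assignments for general storage sizes. In \cite{WW}, Wang and Wu gave shuffles for prescribed assignments. These works do not aim at few files. The low-complexity design of \cite{FLCD} and the recent dynamic design of \cite{LCW} both index their files by a full Cartesian product. Lower bounds on the amount of splitting come mostly from coded caching. They concern clique-cover delivery \cite{SJTLD}, placement delivery arrays \cite{YCTC,WCYT}, or one-shot delivery \cite{CHWW}, in which each wanted packet is decoded from a single transmission.

This paper makes three contributions. All of them keep the storage fractions and the function assignment of \cite{WCJ}.
\begin{itemize}
\item First, we improve the number of files in \cite[Theorem 3]{WCJ} without changing the load. If two node sets have equal size and $m_1\ge2r$, then a fraction less than $(2r-1)/m_1$ of the hypercuboid suffices. For fixed $r$, this carries the saving of \cite{KR} over to such heterogeneous networks up to a constant factor.
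\item Second, for $r\ge200$, we show that more than $X/(250m_1)$ files are needed by every file mapping in which each node set maps the library exactly once. The shuffle is arbitrary. Among such mappings the new design is therefore optimal within a factor $O(r)$, however large the node sets are.
\item Third, we show that every file mapping with the given storage fractions needs at least $X^{c/P}$ files to reach the load $\Lc$, where $P$ is the number of distinct set sizes and $c>0$ is an absolute constant. We are not aware of an earlier exponential lower bound at this load that allows arbitrary file mappings and arbitrary shuffles.
\end{itemize}

Section \ref{sec:model} states the problem. Section \ref{sec:design} presents the new design and Section \ref{sec:opt} the converse bounds. Section \ref{sec:disc} compares the results with earlier designs, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

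\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. For a function $y$ on a finite set and a subset $A$, we put $y(A)=\sum_{\omega\in A}y(\omega)$. Logarithms are to base $2$.

\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{LMYA,WCJ}. There are $K$ nodes, $N$ input files of equal size and $Q$ output functions. Function $q$ and file $f$ give an IV $v_{q,f}$ of $T$ bits. Node $k$ maps the files in $\mathcal M_k\subseteq[N]$ and so knows all their IVs. It reduces the functions in $\mathcal W_k$, where $\mathcal W_1,\dots,\mathcal W_K$ partition $[Q]$.

In the Shuffle phase, node $k$ broadcasts a message $Z_k$, which may be any function of the IVs it knows. From these messages and its own IVs, node $k$ must recover $v_{q,f}$ for all $q\in\mathcal W_k$ and $f\in[N]$. The communication load $L$ is the total length of the messages divided by $QNT$. As usual, the IVs are independent and uniformly distributed. Our converse bounds hold for every $T$. Our design assumes that $r-1$ divides $T$.

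The network is the one of \cite[Section IV]{WCJ}. The nodes are split into $r\ge2$ {\em node sets} $\Kc_1,\dots,\Kc_r$ of sizes $2\le m_1\le\dots\le m_r$. All node sets of one size together form a {\em class}, and $P$ is the number of classes. We put $X=m_1\cdots m_r$. For a common multiple $Y$ of $m_1-1,\dots,m_r-1$, we require
\begin{equation}
|\mathcal M_k|=\frac N{m_i},\qquad |\mathcal W_k|=\frac Y{m_i-1}\qquad\text{for all }k\in\Kc_i .
\label{eq:profile}
\end{equation}
The computation load $\frac1N\sum_k|\mathcal M_k|$ is then $r$. The nodes of each $\Kc_i$ lack $YN$ wanted IVs in total. Hence the uncoded load and the hypercuboid load are
\begin{equation}
\Lu=\frac{rY}Q=\frac{r}{\sum_{i=1}^r\frac{m_i}{m_i-1}},\qquad \Lc=\frac{\Lu}{r-1}.
\label{eq:loads}
\end{equation}

\begin{defn}
A file mapping satisfying (\ref{eq:profile}) is {\em admissible}. It is {\em grouped} if, in addition, every file is mapped by exactly one node of each $\Kc_i$. We denote by $N^*$ the least $N$ for which some admissible mapping, some $T$ and some shuffle give $L\le\Lc$. We denote by $N^*_{\rm g}$ the same minimum over grouped mappings.
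\end{defn}

A {\em node group} is a point $z=(z_1,\dots,z_r)$ of $\Kc_1\times\dots\times\Kc_r$. A grouped mapping gives each file $f$ to one node group $x(f)$. The hypercuboid design gives one file to every node group, so $N^*\le N^*_{\rm g}\le X$.

\section{Sparse Hypercuboid Computing Approach}
\label{sec:design}

We give files to only some of the node groups. In a heterogeneous network this makes the members of a node group request unequal numbers of IVs from one another. The design keeps these numbers close enough that unequal message lengths absorb the difference at no cost.

\subsection{3-Dimension Example}

Let $(m_1,m_2,m_3)=(4,4,6)$ and $Y=15$. The nodes of the three sets reduce $5$, $5$ and $3$ functions each, so $Q=58$. The hypercuboid design has $96$ files and load $\Lc=45/116$.

Number the nodes of $\Kc_i$ from $0$ to $m_i-1$. Give a file to the node group $x$ if $(3x_1+3x_2+2x_3)\bmod 12<6$. There are $48$ files. An axis-parallel line contains $2$, $2$ or $3$ of them according to its direction, and (\ref{eq:profile}) holds.

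The node group $z=(2,0,0)$ has no file. Its first node lacks the files $(0,0,0)$ and $(1,0,0)$, which the other two nodes both have, so it requests $10$ IVs from them. In the same way, the second and third nodes request $10$ and $9$ IVs. The three nodes send messages as long as $4.5$, $4.5$ and $5.5$ IVs. Each message is the XOR of one segment for each of the other two nodes. The nodes thus receive $10$, $10$ and $9$ IVs, as required. All $48$ node groups without a file behave in this way.

In each of the $48$ node groups with a file, the requests are $5$, $5$ and $6$ IVs, and messages of lengths $3$, $3$ and $2$ serve them. The load is
\[
\frac{48\cdot14.5+48\cdot8}{58\cdot48}=\frac{45}{116},
\]
which is the hypercuboid load with half of the files.

\subsection{General Scheme}

Suppose that two node sets have the same size $m$, and that $m_1\ge2r$. Identify $\Kc_i$ with $\mathbb Z_{m_i}$. Let $\alpha$ be the least integer multiple of $1/m$ with $\alpha m_1\ge2(r-1)$. Then $\alpha<(2r-1)/m_1<1$.

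{\bf Sparse File Mapping}: There is one file for each point of
\begin{equation}
\mathcal F=\Big\{x:\ \Big(\sum_{i=1}^r\frac{x_i}{m_i}\Big)\bmod1\in[0,\alpha)\Big\}.
\end{equation}
The file $x$ is mapped by the nodes $x_1,\dots,x_r$.

{\bf Unequal-Length Shuffle Method}: Consider a node group $z$. For $i\in[r]$, let $\mathcal V_i$ consist of the IVs that node $z_i$ wants from the files that differ from $z$ in coordinate $i$ and in no other. Every other node of $z$ knows $\mathcal V_i$. Put
\begin{equation}
a_i=|\mathcal V_i|,\qquad \ell_i=\frac{a_1+\dots+a_r}{r-1}-a_i .
\label{eq:lengths}
\end{equation}
Concatenate the IVs of $\mathcal V_i$ and cut the result into segments $\mathcal V_{i,j}$ of $\ell_jT$ bits, one for each $j\ne i$. Node $z_j$ broadcasts $\bigoplus_{i\ne j}\mathcal V_{i,j}$. This is done for every $z$.

\begin{remark}
The set $\mathcal F$ is a thickened form of the parity check used in \cite{KR}. The exchange with lengths (\ref{eq:lengths}) appears for three nodes in \cite{KWA} and for larger groups in \cite{WW}. What has to be shown is that $\mathcal F$ meets the storage fractions exactly and makes every $\ell_i$ nonnegative.
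\end{remark}

\subsection{Achievable Load and Number of Files}

\begin{theorem}
\label{thm:ach}
Suppose that two node sets have the same size and $m_1\ge2r$. Then the Sparse File Mapping is grouped, the Unequal-Length Shuffle Method has load exactly $\Lc$, and the number of files is
\begin{equation}
N=\alpha X<\frac{2r-1}{m_1}\,X .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

\begin{remark}
Some arithmetic hypothesis is unavoidable. By (\ref{eq:profile}) every $m_i$ divides $N$, so $N^*=X$ when the sizes are pairwise coprime.
\end{remark}

\section{Optimality}
\label{sec:opt}

The bounds of this section allow any splitting of the IVs, nonlinear encoding, and joint decoding of all messages. We begin with mappings that respect the node sets.

\begin{theorem}
\label{thm:grouped}
Let $r\ge200$. For all sizes $m_1\le\dots\le m_r$, every grouped file mapping that admits a shuffle of load at most $\Lc$ has $N>X/(250m_1)$. If moreover two node sets have the same size, then
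\begin{equation}
\frac{1}{250}\cdot\frac X{m_1}<N^*_{\rm g}\le(2r-1)\cdot\frac X{m_1}.
\label{eq:twosided}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound is proved in Appendix \ref{app:grouped}. The upper bound follows from Theorem \ref{thm:ach} if $m_1\ge2r$, and from $N^*_{\rm g}\le X$ otherwise.
\end{IEEEproof}

The next theorem assumes nothing about the mapping beyond the storage fractions. In particular, different files may have different numbers of copies. We measure the load against $\Lu/r$, which is the known lower bound when every file has $r$ copies (see \cite[Lemma 1]{WW}).

\begin{theorem}
\label{thm:any}
Let $r\ge2$ and $\epsilon\ge0$. Suppose that an admissible file mapping admits a shuffle of load at most $(1+\epsilon)\Lu/r$. Then for every class, consisting of $d$ node sets of size $m$,
\begin{equation}
\log N\ge10^{-8}\cdot\frac{d\log m}{1+\epsilon d}.
\label{eq:any}
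\end{equation}
In particular, $N^*\ge X^{c/P}$ with $c=10^{-8}/3$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:any}.
\end{IEEEproof}

The two proofs share one idea. Listing the requested IVs in some order divides the entropy of the shuffle among them. When the load is nearly optimal, this division hardly changes if we sort the list by where the files are stored. Repeated sorting, as in radix sort, erases the dependence on the initial order. So very different initial orders must divide the entropy in nearly the same way, and a mapping with few files does not allow this. We have not optimized the numerical constants.

\section{Discussions}
\label{sec:disc}

\subsection{Homogeneous CDC}

If all node sets have size $m$, the design of \cite{KR} uses $m^{r-1}$ files. For $r\ge200$, Theorem \ref{thm:grouped} shows that no grouped mapping improves on this by a factor of $250$, whatever the shuffle. Theorem \ref{thm:any} gives $\log N^*=\Theta(r\log m)$ for unrestricted mappings. More generally, a load within a factor $1+O(1/r)$ of the optimum $\frac1r(1-\frac rK)$ of \cite{LMYA} requires $m^{\Omega(r)}$ files.

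\subsection{Heterogeneous CDC}

For node sets of sizes $100$, $100$ and $150$, the hypercuboid has $1{,}500{,}000$ files. Theorem \ref{thm:ach} gives the same load with $60{,}000$. For large networks we look at the two regimes considered in \cite{WCJ}.

Case 1. Let $r$ be fixed, let all $m_i=\Theta(K)$, and let two sizes be equal. The number of files drops from $\Theta(K^r)$ to $O(K^{r-1})$. For each fixed $r\ge200$, (\ref{eq:twosided}) gives $N^*_{\rm g}=\Theta(K^{r-1})$.

Case 2. Let the set sizes be bounded and $r=\Theta(K)$. Theorem \ref{thm:ach} does not apply here, and little can be saved. Theorem \ref{thm:grouped} gives $N^*_{\rm g}=\Theta(X)$, and Theorem \ref{thm:any} gives $\log N^*=\Theta(\log X)$.

The new design reduces the number of files only. It still has $X$ multicast groups.

\section{Conclusions and Future Directions}
\label{sec:concl}

When two node sets have the same size and $m_1\ge2r$, the hypercuboid load can be reached with a fraction less than $(2r-1)/m_1$ of the hypercuboid's files. For $r\ge200$ this is optimal among grouped mappings within a factor $O(r)$. For a bounded number of classes, every admissible mapping needs a fixed power of $X$ files.

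We have not closed the factor $O(r)$ in (\ref{eq:twosided}), and Theorem \ref{thm:grouped} does not cover $r<200$. It is also open whether mappings that are not grouped can lower the exponent of the number of files, and what changes when the function assignment is optimized too.

\appendices

\section{Proof of Theorem \ref{thm:ach}}
\label{app:ach}

{\em Storage.} Fix $i$ and $x_i$, and let $M=\operatorname{lcm}\{m_j:j\ne i\}$. The size $m$ occurs twice, so $m$ divides $M$ and $\alpha M$ is an integer. The map $(x_j)_{j\ne i}\mapsto\sum_{j\ne i}x_j/m_j$ is a homomorphism onto the subgroup of order $M$ of $\mathbb R/\mathbb Z$. Every coset of this subgroup has exactly $\alpha M$ points in $[0,\alpha)$. So each node of $\Kc_i$ maps $\alpha X/m_i$ files. Hence $N=\alpha X$ and the mapping is grouped.

{\em Lengths.} Fix $z$. Let $e=1$ if $z\in\mathcal F$ and $e=0$ otherwise. On the line through $z$ in direction $i$, the sum $\sum_jx_j/m_j$ takes $m_i$ equally spaced values modulo $1$. The line therefore contains $n_i$ files, where $|n_i-\alpha m_i|<1$. Since $a_i=Y(n_i-e)/(m_i-1)$,
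\[
\frac{\alpha-e-1}{m_i-1}\le\frac{a_i}Y-\alpha\le\frac{\alpha-e+1}{m_i-1}.
\]
The left numerator is negative and the right one is positive, so both bounds remain true with $m_1$ in place of $m_i$. Thus every $a_i/Y$ lies in $[u-\frac2{m_1-1},u]$, where
\[
u=\alpha+\frac{\alpha-e+1}{m_1-1}\ge\frac{\alpha m_1}{m_1-1}\ge\frac{2(r-1)}{m_1-1}.
\]
It follows that
\[
\sum_{j\ne i}\frac{a_j}Y\ge(r-1)u-\frac{2(r-1)}{m_1-1}\ge(r-2)u\ge(r-2)\frac{a_i}Y ,
\]
which says that $\ell_i\ge0$. From (\ref{eq:lengths}) we also get $\sum_j\ell_j=\sum_ja_j/(r-1)$ and $\sum_{j\ne i}\ell_j=a_i$. So the segments $\mathcal V_{i,j}$ exist and exhaust $\mathcal V_i$.

{\em Correctness and load.} Node $z_j$ knows $\mathcal V_i$ for all $i\ne j$, so it can form its message. Node $z_i$ knows every term of that message except $\mathcal V_{i,j}$, so it recovers $\mathcal V_i$. An IV that node $k\in\Kc_i$ wants from a file $x$ with $x_i\ne k$ is served in exactly one node group, obtained from $x$ by replacing $x_i$ with $k$. Every node group sends $1/(r-1)$ times as many bits as it delivers. The load is therefore $\Lu/(r-1)$.

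\section{The Rank Function of a Shuffle}
\label{app:rank}

Both converses use the polymatroid associated with an index code \cite{BKL,ABKSW} and Edmonds' greedy vectors \cite{Edm}. We derive the properties that we need.

Fix an admissible mapping and a shuffle of load $L$, and write $Z=(Z_1,\dots,Z_K)$. We measure information about IVs in units of $YNT$ bits. By (\ref{eq:loads}), the shuffle has length $R=rL/\Lu$.

A {\em request} is a pair $\omega=(k,f)$ with $f\notin\mathcal M_k$. It stands for the IVs $V_\omega=(v_{q,f})_{q\in\mathcal W_k}$, and $k$ is its {\em receiver}. For $k\in\Kc_i$ its size is $\nu(\omega)=1/(N(m_i-1))$. Let $\Omega$ be the set of all requests, and define
\[
E_k=\{(k,f)\in\Omega\},\qquad D_k=\{(k',f)\in\Omega:\ k'\ne k,\ f\notin\mathcal M_k\}.
\]
Then $\nu(E_k)=1/m_i$ for $k\in\Kc_i$. For $A\subseteq\Omega$, let $V_{-A}$ denote all IVs other than those of the requests in $A$. Put
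\[
g(A)=H(Z\mid V_{-A}),\qquad g_k(A)=H(Z_k\mid V_{-A}),\qquad g(A\mid C)=g(A\cup C)-g(C).
\]
The functions $g$ and $g_k$ are nondecreasing and vanish on $\emptyset$. They satisfy $g(A)\le\sum_kg_k(A)\le R$.

\begin{lemma}
\label{lem:rank}
The function $g$ is submodular. For $\omega=(k,f)\notin A$ we have $g(\omega\mid A)\le\nu(\omega)$, with equality if $A\subseteq D_k\cup E_k$. For all $A$ and $k$,
\begin{equation}
g(A)-g(A\cap D_k)\ge\nu(A\cap E_k)+g_k(A).
\label{eq:dec}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since the IVs are independent,
\[
g(\omega\mid A)=I(Z;V_\omega\mid V_{-(A\cup\{\omega\})})=\nu(\omega)-H(V_\omega\mid Z,V_{-(A\cup\{\omega\})}).
\]
This does not increase with $A$, so $g$ is submodular. If $A\subseteq D_k\cup E_k$, the conditioning includes all IVs known to node $k$, and the last entropy is zero.

Now let $A'=A\cap(D_k\cup E_k)$. Both $Z_k$ and $V_{-A}$ are functions of $V_{-A'}$. Hence
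\[
g(A)=g_k(A)+H(Z\mid Z_k,V_{-A})\ge g_k(A)+g(A').
\]
By the first part, $g(A')=g(A\cap D_k)+\nu(A\cap E_k)$.
\end{IEEEproof}

The {\em marginal vector} of a linear order $\prec$ on $A\subseteq\Omega$ is $y(\omega)=g(\omega\mid\{\omega'\in A:\omega'\prec\omega\})$. For $C\subseteq A$ define the {\em slack}
\[
e_y(C)=g(C)-y(C).
\]
By submodularity the slack is nonnegative, and it vanishes on initial segments. It is itself submodular, so both $e_y(C\cup C')$ and $e_y(C\cap C')$ are at most $e_y(C)+e_y(C')$. Since $y(A)=g(A)$, (\ref{eq:dec}) gives
\begin{equation}
0\le e_y(A\cap D_k)\le y(A\setminus D_k)-\nu(A\cap E_k)-g_k(A).
\label{eq:key}
\end{equation}
We will also use the following consequence of monotonicity and submodularity:
\begin{equation}
0\le g(A\mid C')-g(A\mid C)\le g(C\mid C')\qquad\text{for }C'\subseteq C.
\label{eq:cond}
\end{equation}
A sort of an order is {\em stable} if it preserves the relative order of elements with equal keys.

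\section{Proof of Theorem \ref{thm:grouped}}
\label{app:grouped}

Let the mapping be grouped, let $r\ge200$, and suppose $R\le\bar R:=r/(r-1)$. For $I\subseteq[r]$, let $\Omega_I$ be the set of requests with receiver in $\bigcup_{i\in I}\Kc_i$, and write $\Omega_i=\Omega_{\{i\}}$. For nonempty $\Hc\subseteq\Kc_i$, put $D_\Hc=\bigcap_{k\in\Hc}D_k$. Let $\zeta=r^52^{-r}$.

We repeatedly use the following count. As $k$ runs through $\Kc_i$, a request $(k',f)\notin\Omega_i$ lies outside $D_k$ only for $k=x_i(f)$. A request $(k',f)\in\Omega_i$ lies outside $D_k$ for exactly two nodes, $x_i(f)$ and $k'$.

\subsection{The slacks are small}

\begin{lemma}
\label{lem:slack}
Let $i\in J\subseteq[r]$ with $|J|\le3$, and let $\emptyset\ne\Hc\subseteq\Kc_i$. Let $y$ be the marginal vector of an order of $\Omega$ in which $\Omega_J$ comes last. Then
\[
y(\Omega_J)\le\zeta,\qquad e_y(D_\Hc)\le\sum_{k\in\Kc_i}e_y(D_k)\le\zeta,\qquad g(D_\Hc\mid D_\Hc\setminus\Omega_J)\le2\zeta .
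\]
\end{lemma}
\begin{IEEEproof}
Put $G_j(I)=\sum_{k\in\Kc_j}g_k(\Omega_I)$. For $j\in I$, order $\Omega_I$ with $\Omega_j$ last and sum (\ref{eq:key}) over $k\in\Kc_j$. The count above gives
\begin{equation}
2g(\Omega_I)-g(\Omega_{I\setminus\{j\}})\ge1+G_j(I).
\label{eq:rec}
\end{equation}
Let $\phi_s$ be the average of the nonnegative numbers $\bar R-g(\Omega_I)$ over $|I|=s$. For $s\ge1$, let $h_s$ be the average of $G_j(I)$ over $|I|=s$ and $j\in I$. Averaging the inequality $g(\Omega_I)\le\sum_{j\in I}G_j(I)+\sum_{j\notin I}G_j([r])$ gives
\[
\bar R-\phi_s\le sh_s+(r-s)\bar R/r,
\]
that is, $h_s\ge\bar R/r-\phi_s/s$. We insert this into the average of (\ref{eq:rec}) and use $\bar R=1+\bar R/r$. The result is $(2-1/s)\phi_s\le\phi_{s-1}$. As $\phi_0\le2$,
\[
\phi_s\le2\prod_{t=1}^s\frac t{2t-1}=\frac{2^{s+1}}{\binom{2s}s}\le4\sqrt s\,2^{-s}.
\]
Hence, for every $J$ with $|J|\le3$ and every order with $\Omega_J$ last,
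\begin{equation}
y(\Omega_J)=g(\Omega)-g(\Omega\setminus\Omega_J)\le\binom r3\phi_{r-3}\le r^42^{-r}=\zeta/r .
\label{eq:tail}
\end{equation}

Next put $\kappa_j=g(\Omega)-\sum_{k\in\Kc_j}g(\Omega\mid D_k)$. For the marginal vector $y'$ of any order of $\Omega$, the count gives
\[
\sum_{k\in\Kc_j}e_{y'}(D_k)=\sum_{k\in\Kc_j}\big(y'(\Omega\setminus D_k)-g(\Omega\mid D_k)\big)=\kappa_j+y'(\Omega_j).
\]
Putting $\Omega_j$ last and using (\ref{eq:tail}) shows that $\kappa_j\ge-\zeta/r$. By (\ref{eq:dec}),
\[
\sum_j\kappa_j\le rg(\Omega)-r-\sum_kg_k(\Omega)\le(r-1)g(\Omega)-r\le0 .
\]
So $\kappa_i\le(r-1)\zeta/r$, and $\sum_{k\in\Kc_i}e_y(D_k)=\kappa_i+y(\Omega_i)\le\zeta$. The bound on $e_y(D_\Hc)$ holds because slack is subadditive under intersections. Finally,
\[
g(D_\Hc)\le y(D_\Hc)+\zeta\le y(D_\Hc\setminus\Omega_J)+2\zeta\le g(D_\Hc\setminus\Omega_J)+2\zeta .
\]
\end{IEEEproof}

\subsection{The requests in a node group are balanced}

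The {\em label} of $(k,f)\in\Omega_i$ is the node group obtained from $x(f)$ by replacing $x_i(f)$ with $k$. Let $q_i(z)$ be the total size of the requests in $\Omega_i$ with label $z$. Then $\sum_zq_i(z)=1$.

\begin{lemma}
\label{lem:bal}
Let $\tau=1.02/(r-1)$. For every $I\subseteq[r]$ with $|I|=3$,
\[
\sum_z\max_{i\in I}q_i(z)\le1+\tau .
\]
\end{lemma}
\begin{IEEEproof}
Let $n=300r$. For each $i\in I$, split $\Kc_i$ into at most $n$ nonempty blocks of size at most $\lceil m_i/n\rceil$. A {\em box} is a product $\Hc_1\times\dots\times\Hc_r$, where $\Hc_i$ is a block for $i\in I$ and $\Hc_j=\Kc_j$ for $j\notin I$. There are at most $n^3$ boxes, and they partition the node groups.

Fix a box. For $i\in I$, let $\Pi_i$ be the set of $(k,f)\in\Omega_i$ whose label lies in the box and for which $x_i(f)\notin\Hc_i$. Put
\[
\Pi=\bigcup_{i\in I}\Pi_i,\qquad C=\bigcup_{i\in I}D_{\Hc_i}.
\]
These two sets are disjoint. For an order of $\Pi$, define its {\em conditional vector} by
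\[
w(\omega)=g(\omega\mid C\cup\{\omega'\in\Pi:\omega'\prec\omega\}).
\]

{\em Claim 1: $g(\Pi_i\mid C)\ge\nu(\Pi_i)-4\zeta$ for $i\in I$.}

Let $D'=D_{\Hc_i}\setminus\Omega_I$. Order $\Omega$ with $D'$ first, $\Pi_i$ next and $\Omega_{I\setminus\{i\}}$ last, and let $y$ be the marginal vector. No node of $\Hc_i$ maps a file occurring in $D'\cup\Pi_i$, so $y(\Pi_i)=\nu(\Pi_i)$ by Lemma \ref{lem:rank}. Let $C'=D'\cup\bigcup_{j\in I\setminus\{i\}}D_{\Hc_j}$. Since $e_y(D')=0$, Lemma \ref{lem:slack} gives $e_y(C')\le2\zeta$. Therefore
\[
g(\Pi_i\mid C')\ge y(\Pi_i)+y(C')-g(C')\ge\nu(\Pi_i)-2\zeta .
\]
Also $g(C\mid C')\le g(D_{\Hc_i}\mid D')\le2\zeta$. The claim follows from (\ref{eq:cond}).

{\em Claim 2: Let $j\in[r]$. If an order of $\Pi$ is stably sorted by the $j$-th coordinate of the label, then the old and new conditional vectors satisfy $\sum_{\omega\in\Pi}(w(\omega)-w'(\omega))^+\le8\zeta$.}

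Let $\Gamma$ be $\Omega$ without the requests $(k,f)$ for which both $k$ and $x_j(f)$ lie in $\Hc_j$. Then $\Gamma$ contains $\Pi$, $D_{\Hc_j}$ and $\Omega\setminus\Omega_j$. The sets $\Gamma_k=\Gamma\setminus D_k$, $k\in\Hc_j$, partition $\Gamma\setminus D_{\Hc_j}$. A request of $\Pi$ lies in $\Gamma_k$ exactly when the $j$-th coordinate of its label is $k$. Note that $D_{\Hc_j}\subseteq C$ for every $j$, because $D_{\Hc_j}$ is empty for $j\notin I$.

Extend both orders to $\Gamma$ in the same way: first $D_{\Hc_j}$, then the rest of $C\cap\Gamma$, then $\Pi$, then everything else. Let $u$ and $u'$ be the two marginal vectors. For $\omega\in\Gamma_k$ put
\[
v(\omega)=g(\omega\mid D_k\cup\{\omega'\in\Gamma_k:\omega'\prec\omega\}).
\]
The sort does not change the order inside any $\Gamma_k$, so $v$ is the same for both orders. By submodularity, $v\le u$ and $v\le u'$.

Let $y$ be the marginal vector of an order of $\Omega$ with $\Omega_j$ last. Then
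\[
g(\Gamma\mid D_{\Hc_j})\le y(\Omega\setminus D_{\Hc_j})\le\sum_{k\in\Hc_j}y(\Gamma_k)+\zeta,
\qquad
g(\Gamma_k\mid D_k)\ge y(\Gamma_k)-e_y(D_k).
\]
Together with Lemma \ref{lem:slack}, these give
\begin{equation}
\sum_{\omega\in\Gamma\setminus D_{\Hc_j}}\big(u(\omega)-v(\omega)\big)=g(\Gamma\mid D_{\Hc_j})-\sum_{k\in\Hc_j}g(\Gamma_k\mid D_k)\le2\zeta .
\label{eq:uv}
\end{equation}
On $\Pi$ we have $w\le u$ and $w'\le u'$. By (\ref{eq:cond}) and Lemma \ref{lem:slack},
\begin{equation}
u'(\Pi)-w'(\Pi)\le g(C\mid C\cap\Gamma)\le\sum_{i\in I\setminus\{j\}}g(D_{\Hc_i}\mid D_{\Hc_i}\setminus\Omega_{\{i,j\}})\le6\zeta .
\label{eq:uw}
\end{equation}
On $\Pi$ we also have $w-w'\le(u-v)+(u'-w')$, and both brackets are nonnegative. So (\ref{eq:uv}) and (\ref{eq:uw}) prove the claim.

Now fix $i\in I$ and start from an order of $\Pi$ with $\Pi_i$ first. Sort it stably by the coordinates $1,\dots,r$ in turn. By the two claims, the final conditional vector $w_i$ satisfies
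\begin{equation}
\sum_{\omega\in\Pi_i}\big(\nu(\omega)-w_i(\omega)\big)\le(8r+4)\zeta ,
\label{eq:loss}
\end{equation}
where every term is nonnegative. In the final order, the requests with a given label $z$ form an interval, and the labels appear in a fixed lexicographic order. The sum of $w_i$ over this interval telescopes to a number $\rho(z)$ that {\em does not depend on $i$}.

The numbers $\rho(z)$ of one box add up to $g(\Pi\mid C)$. This is at most $y(\Omega\setminus C)$, where $y$ is the marginal vector of a fixed order of $\Omega$ with $\Omega_I$ last. A request outside $\Omega_I$ avoids $C$ for exactly one box. Summing over the boxes gives $\sum_z\rho(z)\le\bar R+n^3\zeta$.

A request $(k,f)\in\Omega_i$ belongs to no set $\Pi_i$ only if $k$ and $x_i(f)$ lie in the same block. These requests have total size at most $(\lceil m_i/n\rceil-1)/(m_i-1)\le1/n$. With (\ref{eq:loss}), this gives
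\[
\sum_z(q_i(z)-\rho(z))^+\le\frac1n+(8r+4)n^3\zeta .
\]
Adding the three errors, we obtain
\[
\sum_z\max_{i\in I}q_i(z)\le\bar R+\frac3n+25rn^3\zeta .
\]
Here $3/n=0.01/r$, and $25rn^3\zeta=6.75\cdot10^8r^92^{-r}\le0.01/r$ for $r\ge200$.
\end{IEEEproof}

\subsection{Balance forces many files}

Give $\Kc_2\times\dots\times\Kc_r$ the uniform probability measure, with $L^2$ norm $\|\cdot\|$. Let $F$ be the density of $(x_2(f),\dots,x_r(f))$ for a uniformly chosen file $f$, and let $\beta$ be the measure of its support. Then $N\ge\beta X/m_1$, so it suffices to prove $\beta>1/250$. By (\ref{eq:profile}), $\Ex[F\mid x_i]=1$ for each $i\ge2$.

Let $\mathsf A_i$ be the operator that averages over coordinate $i$. Summing $q_i$ over $z_1$ gives a probability distribution, whose density we call $F_i$. From the definition of $q_i$,
\[
F_1=F,\qquad F_i=\frac{m_i\mathsf A_iF-F}{m_i-1}\quad(i\ge2).
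\]
So $\mathsf A_iF$ is a convex combination of $F_1$ and $F_i$. Lemma \ref{lem:bal}, applied to a set $I\supseteq\{1,i,j\}$, yields
\begin{equation}
\Ex\max(F,\mathsf A_iF,\mathsf A_jF)\le1+\tau\qquad(i,j\ge2).
\label{eq:three}
\end{equation}

Choose $j$ to maximize $\delta=\Ex(\mathsf A_jF-F)^+$, and put $G=\max(F,\mathsf A_jF)$. Then $\Ex G=1+\delta$. Let $\delta_i=\Ex(\mathsf A_iF-G)^+$. We have $\delta_i\le\delta$ by the choice of $j$, and $\delta+\delta_i\le\tau$ by (\ref{eq:three}). Hence
\[
\Ex|G-\mathsf A_iF|=\delta+2\delta_i\le1.5\tau .
\]
The operator $\mathsf A_i$ is the orthogonal projection onto the functions that do not depend on $x_i$, and $(\sqrt a-\sqrt b)^2\le|a-b|$. Therefore
\begin{equation}
\sum_{i=2}^r\|\sqrt G-\mathsf A_i\sqrt G\|^2\le\sum_{i=2}^r\|\sqrt G-\sqrt{\mathsf A_iF}\|^2\le1.5(r-1)\tau=1.53 .
\label{eq:infl}
\end{equation}

We use the Efron--Stein decomposition \cite{ES}. Every function is an orthogonal sum $\psi=\sum_S\psi_S$ over $S\subseteq\{2,\dots,r\}$, where $\psi_S=\prod_{i\in S}(1-\mathsf A_i)\prod_{i\notin S}\mathsf A_i\,\psi$. Thus $\sum_i\|\psi-\mathsf A_i\psi\|^2=\sum_S|S|\,\|\psi_S\|^2$. Define a seminorm by
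\[
\|\psi\|_*^2=\sum_S\min(|S|,2)\,\|\psi_S\|^2 .
\]
By (\ref{eq:infl}), $\|\sqrt G\|_*^2\le1.53$. Also $\|\sqrt G-\sqrt F\|_*^2\le2\Ex(G-F)\le2\tau$. So $\psi=\sqrt F$ satisfies
\[
\|\psi\|_*^2\le(\sqrt{1.53}+\sqrt{2\tau})^2<1.792 .
\]
Let $W_s=\sum_{|S|=s}\|\psi_S\|^2$. Since $\|\psi\|=1$, we have $\|\psi\|_*^2=2-2W_0-W_1$, and hence
\begin{equation}
W_1+2W_0>0.208 .
\label{eq:low}
\end{equation}

By the Cauchy--Schwarz inequality, $W_0=(\Ex\psi)^2\le\beta$ and $0\le\Ex[\psi\mid x_i]\le1$. The functions $\psi_{\{i\}}=\Ex[\psi\mid x_i]-\Ex\psi$ are therefore bounded by $1$ in absolute value. They are independent and have mean zero, so their sum $\chi$ satisfies $\Ex\chi^4\le W_1+3W_1^2$. As $\psi$ vanishes outside a set of measure $\beta$, H\"older's inequality gives
\[
W_1=\Ex[\psi\chi]\le\|\psi\|\,\beta^{1/4}(\Ex\chi^4)^{1/4},\qquad\text{so}\qquad\beta\ge\frac{W_1^3}{1+3W_1}.
\]
Suppose that $\beta\le0.004$. Then (\ref{eq:low}) gives $W_1>0.2$, and the last inequality gives $\beta>0.005$. This contradiction proves $\beta>1/250$.

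\section{Proof of Theorem \ref{thm:any}}
\label{app:any}

The bound on $N^*$ follows from (\ref{eq:any}). Indeed, for the load $\Lc$ we have $\epsilon=1/(r-1)$ and $1+\epsilon d\le3$, and some class has $m^d\ge X^{1/P}$.

To prove (\ref{eq:any}), let $\Cc$ be the class, which has $dm$ nodes, and put $\Delta=1+\epsilon d$. Since $m$ divides $N$, we may assume $d>10^8\Delta$. Then $R\le1+\epsilon\le1.001$.

We consider only requests with receiver in $\Cc$. Each has size $1/(N(m-1))$, and their total size is $d$. Let $J(f)$ be the set of nodes of $\Cc$ that map $f$. For a uniformly chosen file, $\Ex|J|=d$. For $\omega=(k,f)$ put $s(\omega)=J(f)\cup\{k\}$. For $j\in\Cc$, we have $\omega\in D_j$ exactly when $j\notin s(\omega)$. Let $\Lambda_u$ be the set of these requests with $|s(\omega)|\le u$; it is empty for $u\le0$. Summing (\ref{eq:key}) over $\Cc$ shows that every order of $\Lambda_u$ satisfies
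\begin{equation}
0\le\sum_{j\in\Cc}e_y(\Lambda_u\cap D_j)\le\sum_{\omega\in\Lambda_u}y(\omega)|s(\omega)|-\nu(\Lambda_u).
\label{eq:budget}
\end{equation}

\subsection{The arrival order}

We start from the acyclic orders used in \cite{WTP} and \cite[Theorem 4]{WCJ}. Give the nodes of $\Cc$ independent arrival times, uniform on $[0,1]$. The {\em leader} of $\omega$ is the node of $s(\omega)$ that arrives first. A request is {\em fresh} if its leader is its receiver. The {\em arrival order} lists the requests by decreasing arrival time of their leaders. Among requests with the same leader, the fresh ones come first, ordered by file index, and the others follow in a fixed order.

All predecessors of a fresh request $\omega=(k,f)$ lie in $D_k\cup E_k$, so its marginal is $\nu(\omega)$ by Lemma \ref{lem:rank}. The same holds when the order is restricted to any $\Lambda_u$. A request is fresh with probability $1/|s(\omega)|$. So if
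\[
\mu_u=\sum_{\omega\in\Lambda_u}\frac{\nu(\omega)}{|s(\omega)|},\qquad\rho_u=g(\Lambda_u)-\mu_u,
\]
then $\rho_u\ge0$. For $u\ge dm$, Jensen's inequality gives
\[
\mu_u=\Ex\frac{dm-|J|}{(m-1)(|J|+1)}\ge\frac d{d+1},\qquad\text{so}\qquad\rho_u\le\frac\Delta d .
\]
Apply (\ref{eq:budget}) to an order by increasing $|s|$. Its right side becomes
\[
\sum_{v=1}^uv(\rho_v-\rho_{v-1})=u\rho_u-\sum_{v=0}^{u-1}\rho_v .
\]
This is nonnegative, so the means $\frac1u\sum_{v=0}^{u-1}\rho_v$ are nondecreasing in $u$. Their limit is at most $\Delta/d$. In particular,
\begin{equation}
\sum_{v=0}^{4d-1}\rho_v\le4\Delta .
\label{eq:rho}
\end{equation}

Call a fresh request {\em early} if its receiver arrives by time $1/d$. A request of $\Lambda_{2d}$ is fresh and early with probability
\[
\int_0^{1/d}(1-v)^{|s(\omega)|-1}\,\mathrm dv\ge\frac{1-\exp(-2)}{2d}.
\]
At most half of the files have $|J|\ge2d$, and the requests of each such file have total size at most $d/N$. So $\nu(\Lambda_{2d})\ge d/2$, and
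\begin{equation}
\Ex\,\nu(\{\text{early fresh requests in }\Lambda_{2d}\})\ge0.216 .
\label{eq:early}
\end{equation}

\subsection{Sorting loses little}

The {\em loss} of a change of order is $\sum_\omega(y(\omega)-y'(\omega))^+$, where $y$ and $y'$ are the old and new marginal vectors. Suppose that elements of a set $A$ only lose predecessors and all other elements only gain predecessors. Then $y'\ge y$ on $A$ and $y'\le y$ elsewhere. Since $y$ and $y'$ have the same sum,
\begin{equation}
\text{loss}=y'(A)-y(A)\le e_y(A).
\label{eq:front}
\end{equation}

Let $B=\lceil200\Delta\rceil$. Choose $t$ uniformly from the $B\lfloor2d/B\rfloor\ge d$ consecutive integers starting at $2d$, so that $t<4d$. Let $\mathcal U$ be the set of positive integers among $t,t-B,t-2B,\dots$. Each integer belongs to $\mathcal U$ with probability at most $1/B$. By (\ref{eq:rho}),
\begin{equation}
\Ex\sum_{u\in\mathcal U}\rho_u\le0.02,\qquad\Ex[t\rho_t]\le16\Delta .
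\label{eq:t}
\end{equation}
The sets $\Lambda_u\setminus\Lambda_{u-B}$, $u\in\mathcal U$, are called {\em bands}. Fix an integer $n$ with $0\le n\le\theta dm$, where $\theta=10^{-4}/\Delta$. Choose $j_1,\dots,j_n$ uniformly from $\Cc$, and put $S=\{j_1,\dots,j_n\}$. All random choices are independent.

Start from the arrival order on $\Lambda_t$, with marginal vector $y^0$. We change it in two stages.

{\em Stage 1.} For $u\in\mathcal U$ in increasing order, move $\Lambda_u$ stably to the front. Until $\Lambda_u$ is moved, the marginals outside $\Lambda_u$ have only decreased. Its slack at that moment is thus at most $g(\Lambda_u)-y^0(\Lambda_u)$, whose mean over the arrival times is at most $\rho_u$. By (\ref{eq:front}) and (\ref{eq:t}), the expected loss of this stage is at most $0.02$.

{\em Stage 2.} The bands are now intervals, in increasing order. For $j=j_1,\dots,j_n$ in turn, move the requests of $D_j$ stably to the front of their bands. For every order in which the bands are intervals in increasing order,
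\[
\sum_\omega y(\omega)|s(\omega)|\le\sum_{u\in\mathcal U}u(\mu_u-\mu_{u-B})+\sum_{u\in\mathcal U}u(\rho_u-\rho_{u-B})\le\nu(\Lambda_t)+B\mu_t+t\rho_t .
\]
By (\ref{eq:budget}), the slacks of the $dm$ sets $\Lambda_t\cap D_j$ add up to at most $B\mu_t+t\rho_t$. This has mean at most $250\Delta$, by (\ref{eq:t}) and $\mu_t\le R$. Each new node $j$ is uniform and independent of the current order. By (\ref{eq:front}), the expected loss of this stage is at most $250\Delta n/(dm)\le0.025$.

With (\ref{eq:early}), we conclude that the final marginals of the early fresh requests have expected sum at least $0.171$.

\subsection{The marginals inside a cell}

A {\em cell} is the set of all requests in one band with a given {\em trace} $s(\omega)\cap S$. In the final order the cells are intervals, and their order does not depend on the arrival times. Inside each cell the order is the arrival order.

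Let $\omega=(k,f)$ lie in the cell $C$, and let $C^-$ be the union of the cells before $C$. For $A\subseteq\Cc$ disjoint from $s(\omega)$, define
\begin{align*}
\gamma_A(\omega)=g\big(\omega\ \big|\ C^-&\cup\{\omega'\in C:s(\omega')\cap(A\cup\{k\})=\emptyset\}\\
&\cup\{(k,f')\in C:f'<f,\ J(f')\cap A=\emptyset\}\big).
\end{align*}
Put $\gamma_A(\omega)=0$ if $A$ meets $s(\omega)$. If $\omega$ is fresh and $A$ is the set of nodes that arrive before $k$, then $\gamma_A(\omega)$ is the final marginal of $\omega$. We have $\gamma_A(\omega)\le\nu(\omega)$. By submodularity, $\gamma_A(\omega)$ is nondecreasing in $A$ as long as $A$ avoids $s(\omega)$.

Let $A_v$ contain each node of $\Cc$ independently with probability $v$. Conditioning on the arrival time of the receiver, the conclusion of the previous subsection reads
\[
\int_0^{1/d}\Ex\sum_{\omega=(k,f)\in\Lambda_t}\gamma_{A_v\setminus\{k\}}(\omega)\,\mathrm dv\ge0.171 .
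\]
From now on let $A=A_v$, where $v$ is uniform on $[0,1/d]$. Given $v$, the event $k\notin A$ has probability at least $1-1/d$ and is independent of $A\setminus\{k\}$. Therefore
\begin{equation}
\Ex\sum_{\omega\in\Lambda_t}\gamma_A(\omega)\ge0.171(d-1)\ge0.17d .
\label{eq:gamma}
\end{equation}

\subsection{The entropy of a file}

Let $\lambda=1+(m-1)/20$. Concavity gives $\log\lambda\ge(\log m)/20$. For a uniformly chosen file and each value $\sigma$ taken by $J\cap S$, put
\[
p_k(\sigma)=\Pr(k\in J\mid J\cap S=\sigma),\qquad U_\sigma=\{k\in\Cc\setminus S:\ p_k(\sigma)\le1/\lambda\}.
\]
Let $h(f)=|J(f)\cap U_{J(f)\cap S}|$. This counts the nodes that map $f$ although $J(f)\cap S$ makes them unlikely to do so. We show that $h$ is large on average.

Call $(k,f)\in\Lambda_t$ {\em good} if $k\in U_{J(f)\cap S}$. The requests with $k\in S$ have total size at most $n/m\le10^{-4}d$. If $p_k>1/\lambda$, then $1-p_k\le(\lambda-1)p_k$. So the other requests that are not good have total size at most
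\[
\frac{\lambda-1}{m-1}\,\Ex\sum_{k\in\Cc}p_k(J\cap S)=\frac d{20}.
\]
By (\ref{eq:gamma}),
\begin{equation}
\Ex\sum_{\omega\text{ good}}\gamma_A(\omega)\ge0.11d .
\label{eq:good}
\end{equation}

Fix $t$, $j_1,\dots,j_n$ and $A$. Take a cell $C$ with trace $\sigma$ that contains a good request. All its good requests have $J(f)\cap S=\sigma$. Reorder $C$ by a new arrival order, in which the nodes of $A$ arrive first, then those of $U_\sigma\setminus A$ in uniformly random order, and then the rest. A good request $\omega=(k,f)$ with $s(\omega)\cap A=\emptyset$ is now fresh with probability $1/(1+h(f))$. In that event its marginal is at least $\gamma_A(\omega)$, by the monotonicity of $\gamma$. In every order of $C$, the marginals add up to $g(C\mid C^-)$. Summing over the cells gives
\begin{equation}
\sum_{\omega=(k,f)\text{ good}}\frac{\gamma_A(\omega)}{1+h(f)}\le g(\Lambda_t)\le1.001 .
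\label{eq:cells}
\end{equation}

The requests of one file have total size at most $2d/N$. By (\ref{eq:good}), (\ref{eq:cells}) and the Cauchy--Schwarz inequality,
\[
(0.11d)^2\le1.001\ \Ex\sum_{\omega=(k,f)\text{ good}}\nu(\omega)(1+h(f))\le1.001\,(d+2d\,\Ex h).
\]
As $d>10^8$, we get $\Ex h\ge d/200$, where the mean is over $S$ and the file. With entropies now measured in bits,
\begin{equation}
\Ex_S\sum_{k\in\Cc}H\big(\mathbf 1\{k\in J\}\ \big|\ J\cap S\big)\ge\Ex\sum_{k\in J}\log\frac1{p_k(J\cap S)}\ge\Ex h\cdot\log\lambda\ge\frac{d\log m}{4000}.
\label{eq:ent}
\end{equation}

Finally, reveal the indicators $\mathbf 1\{j_{n+1}\in J\}$ for $n=0,1,\dots,\lfloor\theta dm\rfloor$, where $j_1,j_2,\dots$ are independent uniform nodes of $\Cc$. For each choice of these nodes the indicators are functions of the file, so their joint entropy is at most $\log N$. By (\ref{eq:ent}), each term of the chain rule has mean at least $\frac1{dm}\cdot\frac{d\log m}{4000}$. There are at least $\theta dm$ terms, and so
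\[
\log N\ge\frac{\theta d\log m}{4000}=\frac{d\log m}{4\cdot10^7\Delta}.
\]
This proves (\ref{eq:any}).

\end{document}
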